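# The exact sensitivity value for a flat incremental effect curve, and limits on approaching it

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Bacak and Kennedy (2026) measure the robustness of an incremental effect by the smallest Rosenbaum parameter $\Gamma$ at which a horizontal line fits between pointwise bounds on the effect curve. We determine how far this threshold can be raised, at the population level, for a binary treatment at a single time point. The smallest parameter $\Gamma^*$ compatible with a flat curve is the essential supremum of the sensitivity values of the propensity score strata. The line criterion can fall short of $\Gamma^*$ by an arbitrarily large factor, even with sharp pointwise bounds. For odds multipliers in $[1/d,d]$ and a binary outcome with conditional risks at most $\bar\mu<1/d$, it never exceeds $d(1-\bar\mu)/(1-d\bar\mu)$, whatever the size of the effect.

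We then prove two limits on approaching $\Gamma^*$, both with exact constants. They assume that the treatment odds have a positive continuous density on a compact interval in $(0,\infty)$, and that the stratum bounds have a single nondegenerate interior peak. First, the smallest variation of a compatible curve is $\exp\{-(C+o(1))/\sqrt{\Gamma^*-\Gamma}\}$ as $\Gamma\uparrow\Gamma^*$, where $C$ is given by an elliptic integral. Second, a jointly sharp analysis of any $k$ odds multipliers falls short of $\Gamma^*$ by an explicit amount of order $k^{-2}$.

## 1 Introduction

A sensitivity analysis is often summarized by one number, the amount of unmeasured confounding needed to explain a finding away. The idea goes back to Cornfield et al. (1959), and in the model of Rosenbaum (2002) the number is called the sensitivity value (Zhao, 2019). For a scalar effect it can be read off from sharp bounds. Yadlowsky et al. (2022) bound each counterfactual mean in Rosenbaum's model, and Dorn and Guo (2023) give sharp bounds in the marginal sensitivity model. Both papers note that separately sharp bounds need not be jointly attainable. Qi and Xiong (2026) study this issue for two means observed in several environments.

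Incremental propensity score interventions (Kennedy, 2019) produce a whole curve. Its value $\psi(\delta)$ is the mean outcome when the treatment odds are multiplied by $\delta$, and "no effect" means that the curve is flat. Kennedy (2019) tests this hypothesis by asking whether a horizontal line fits inside a confidence band. Shen, Bacak and Kennedy (2026) derive pointwise bounds under Rosenbaum's model and apply the same criterion to them. In their study of victimization and offending, a line first fits at $\Gamma=3$. They propose sharper bounds as a direction for further work.

Other sensitivity analyses for these effects also treat one value or one contrast at a time. Levis et al. (2024) give sharp pointwise bounds in several models. They observe that the usual bounds do not collapse at $\delta=1$, and they remove this feature by changing the intervention. Agniel et al. (2026) increase a risk ratio parameter until the bound for a chosen contrast includes zero.

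A line inside a pointwise band may require a different confounder at each $\delta$, whereas a flat curve must come from a single one. To our knowledge, the amount of confounding needed for a flat curve has not been determined. In this paper we find it for a single time point, and we quantify how closely it can be approached.

1. The exact value $\Gamma^*$ is the essential supremum of the sensitivity values of the propensity score strata. It does not depend on the range of $\delta$ considered (Theorem 1).
2. For rare binary outcomes, the line criterion has a ceiling set by the range of $\delta$. Sharper pointwise bounds cannot lift this ceiling, although $\Gamma^*$ can be arbitrarily large (Theorem 2).
3. Suppose the treatment odds have a positive continuous density on a compact interval, and the stratum bounds have one quadratic interior peak. Then the variation of the curve that can be guaranteed vanishes faster than any power of $\Gamma^*-\Gamma$. Requiring variation above $\eta$ costs order $1/\log^2(1/\eta)$ in $\Gamma$ (Theorem 3 and Corollary 1).
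4. Under the same conditions, using only $k$ values of $\delta$ costs order $k^{-2}$, wherever they are placed (Theorem 4).

The last two results have exact leading constants. Each is proved by matching an explicit contrast of the curve with an explicit confounder.

Several ingredients have precedents. Zhou and Opacic (2022) express infinitesimal incremental effects as weighted average effects. Effects conditional on the propensity score are studied by Xie, Brand and Jann (2012) and Wu et al. (2026). Hsu, Small and Rosenbaum (2013) show that a subgroup with a large effect can make a matched study less sensitive to bias. Our contrasts adapt the Fejér–Korovkin kernel (Korovkin, 1960) and its continuous analogue (Bohman, 1960). The conformal map we use is the classical one from Zolotarev's approximation problem (Akhiezer, 1990).

## 2 Preliminaries

In this section we fix notation and define the thresholds to be compared.

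The observed data are $(X,A,Y)$, with Euclidean covariates $X$, a binary treatment $A$ and a real outcome $Y$. We write $p(X)=P(A=1\mid X)$, reserving $\pi$ for the number. Let $S=p(X)/\{1-p(X)\}$ be the treatment odds and let $\mu_a(X)=\mathbb E(Y\mid A=a,X)$. The following two assumptions hold throughout.

**Assumption $\mathcal A1$ (Consistency).** $Y=Y^A$.

**Assumption $\mathcal A2$ (Integrability).** $0<p(X)<1$ almost surely, and $\mathbb E(|Y|\mid A,X)$ is bounded.

Units with $p(X)\in\{0,1\}$ would only add a constant to the curve, so excluding them does not affect flatness.

**Definition 1.** A law of $(X,U,A,Y^0,Y^1)$ is *$\Gamma$-compatible*, for $\Gamma\ge1$, if it reproduces the observed law, satisfies $A\perp\!\!\!\perp Y^a\mid X,U$ for $a=0,1$, and has
$$
\frac1\Gamma\le\frac{\operatorname{odds}(A=1\mid X,U=u)}{\operatorname{odds}(A=1\mid X,U=u')}\le\Gamma
$$
for almost all $X,u,u'$.

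The incremental intervention assigns treatment by an independent draw with probability $q_\delta(S)=\delta S/(1+\delta S)$. With $\tau(X)=\mathbb E(Y^1-Y^0\mid X)$, its mean outcome is
$$
\psi(\delta)=\mathbb E(Y^0)+\mathbb E\{q_\delta(S)\tau(X)\}.\tag{1}
$$
Let $\Psi_\Gamma$ be the set of curves generated by $\Gamma$-compatible laws. These sets increase with $\Gamma$. Fix a window $\mathcal D=[\delta_l,\delta_u]\cap(0,\infty)$, where $0\le\delta_l<\delta_u\le\infty$.

**Definition 2.** With $\inf\emptyset=\infty$, set
$$
\begin{aligned}
\Gamma_{\rm line}&=\inf\Big\{\Gamma:\ \sup_{\delta\in\mathcal D}\inf_{\psi\in\Psi_\Gamma}\psi(\delta)\le\inf_{\delta\in\mathcal D}\sup_{\psi\in\Psi_\Gamma}\psi(\delta)\Big\},\\
\Gamma^*&=\inf\{\Gamma:\ \text{some }\psi\in\Psi_\Gamma\text{ is constant on }\mathcal D\},\\
\Gamma_G&=\inf\{\Gamma:\ \text{some }\psi\in\Psi_\Gamma\text{ is constant on }G\},\qquad G\subset(0,\infty)\text{ finite}.
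\end{aligned}
$$
The *guaranteed variation* of the curve is
$$
V(\Gamma)=\inf_{\psi\in\Psi_\Gamma}\Big\{\sup_{\mathcal D}\psi-\inf_{\mathcal D}\psi\Big\}.
$$

Thus $\Gamma_{\rm line}$ is the line criterion applied to the sharp pointwise bounds. Any other valid bounds, including those of Shen, Bacak and Kennedy, give a threshold at most $\Gamma_{\rm line}$. Also $\Gamma_{\rm line}\le\Gamma^*$, and no valid analysis can exclude a flat curve above $\Gamma^*$.

## 3 Sensitivity value

In this section we identify $\Gamma^*$ and show how much the line criterion can lose. Proofs are in the Appendix.

### 3.1 Identification

We first record which conditional effects are compatible with the data. Fix $x$, and let $F_a^{-1}$ be the quantile function of $Y$ given $A=a,X=x$. For $t\in[0,1]$ put $\ell=1/(1-t+\Gamma t)$, $t'=\Gamma\ell t$, and
$$
\theta_1(t)=\Gamma\ell\int_0^tF_1^{-1}+\ell\int_t^1F_1^{-1},\qquad
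\theta_0(t)=\frac1{\Gamma\ell}\int_0^{t'}F_0^{-1}+\frac1\ell\int_{t'}^1F_0^{-1}.
$$
Define
$$
\tau_\Gamma^-(x)=\min_{0\le t\le1}\big[p\{\mu_1-\theta_0(t)\}+(1-p)\{\theta_1(t)-\mu_0\}\big].\tag{2}
$$
Let $\tau^+_\Gamma(x)$ be the negative of the same quantity computed for the outcome $-Y$. The next lemma is an auxiliary fact, proved by a quantile construction like that of Dorn and Guo (2023).

**Lemma 1.** *A measurable function $\tau$ is the conditional effect of some $\Gamma$-compatible law if and only if $\tau_\Gamma^-(X)\le\tau(X)\le\tau_\Gamma^+(X)$ almost surely.*

Using a fixed regular conditional law of $X$ given $S$, define the stratum bounds and the stratum sensitivity value by
$$
m_\Gamma^\pm(s)=\mathbb E\{\tau^\pm_\Gamma(X)\mid S=s\},\qquad
\gamma(s)=\inf\{\Gamma:\ m_\Gamma^-(s)\le0\le m^+_\Gamma(s)\}.
$$

**Theorem 1.** *For each $\Gamma\ge1$, the following are equivalent.*

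1. *Some curve in $\Psi_\Gamma$ is constant on $\mathcal D$.*
2. *For every finite $G\subset\mathcal D$, some curve in $\Psi_\Gamma$ is constant on $G$.*
3. *$m^-_\Gamma(S)\le0\le m^+_\Gamma(S)$ almost surely.*

*Consequently $\Gamma^*=\operatorname{ess\,sup}\gamma(S)$, for every window $\mathcal D$.*

To flatten the curve on any interval, a confounder must therefore remove the average effect in almost every propensity score stratum.

### 3.2 Loss from the line criterion

**Theorem 2.** *Let $Y$ be binary and let $\mathcal D=[1/d,d]$ with $d>1$. Suppose $\mu_0(X),\mu_1(X)\le\bar\mu$ almost surely, where $0<\bar\mu<1/d$. Then*
$$
\Gamma_{\rm line}\le\frac{d(1-\bar\mu)}{1-d\bar\mu},
$$
*and some laws in this class have $\Gamma_{\rm line}\ge d$.*

*If the conditional odds ratio between $A$ and $Y$ given $X$ is a constant $R\in(1,\infty)$, then $\Gamma^*=R$. In that case every curve in $\Psi_\Gamma$ is strictly increasing when $\Gamma<R$.*

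For example, take risks of at most 10% and $\delta\in[1/2,2]$. A horizontal line then fits inside every valid band at $\Gamma=2.25$. This holds even if the odds ratio is 100, in which case all compatible curves are strictly increasing until $\Gamma=100$.

The line criterion is therefore valid in one direction only. If no line fits, the curve is not flat. If a line fits, a flat curve need not be compatible with the data.

## 4 Asymptotic properties

In this section we study how much of the gain from Theorem 1 survives two practical restrictions. The analyst may want the curve to vary by a stated amount, or may evaluate it at only finitely many points. We work in the case where one interior stratum is the last to be explained away.

**Assumption $\mathcal A3$ (Nondegenerate peak).** We have $1<\Gamma^*<\infty$, and the following hold.

1. $S$ is supported on $[s_l,s_u]\subset(0,\infty)$ and has a positive continuous density $f$ on this interval.
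2. $m^\pm_\Gamma(s)$ are jointly continuous for $s\in[s_l,s_u]$ and $\Gamma$ near $\Gamma^*$. Moreover $m^+_{\Gamma^*}>0$ everywhere, and $m^-_{\Gamma^*}<0$ except at one point $s_0\in(s_l,s_u)$.
3. For some $\beta,\kappa>0$, as $\varepsilon=\Gamma^*-\Gamma\downarrow0$ and $s\to s_0$,
$$
m_\Gamma^-(s)=\beta\varepsilon-\kappa(s-s_0)^2+o\{\varepsilon+(s-s_0)^2\}.\tag{3}
$$

A negative effect is handled by replacing $Y$ with $-Y$. To first order, the strata with $\gamma(s)>\Gamma$ form an interval around $s_0$ of half-width
$$
r_\Gamma=\sqrt{\beta(\Gamma^*-\Gamma)/\kappa}.
$$

Under this assumption the line criterion always loses, even when $\mathcal D=(0,\infty)$.

**Proposition 1.** *Under $\mathcal A3$, for all $\Gamma<\Gamma^*$ close enough to $\Gamma^*$, the set $\Psi_\Gamma$ contains a strictly increasing curve and a strictly decreasing curve, but no flat curve. In particular $\Gamma_{\rm line}<\Gamma^*$ for every window.*

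### 4.1 Guaranteed variation of the curve

With $1/\infty=0$, define
$$
H(s)=\big|(s-s_l)(s-s_u)(s+1/\delta_u)(1+\delta_ls)\big|^{-1/2},\qquad K=\int_{-1/\delta_u}^{s_l}H(s)\,ds.
$$
These quantities depend only on the window and on the range of the treatment odds.

**Theorem 3.** *Under $\mathcal A3$, for every window $\mathcal D$, as $\Gamma\uparrow\Gamma^*$,*
$$
V(\Gamma)=\exp\left\{-\frac{C_{\mathcal D}+o(1)}{\sqrt{\Gamma^*-\Gamma}}\right\},\qquad
C_{\mathcal D}=\frac{\pi K}{H(s_0)}\sqrt{\frac\kappa\beta}.
$$

By (3), the guaranteed effect in stratum $s_0$ is linear in $\Gamma^*-\Gamma$. The guaranteed variation of the curve is exponentially smaller. The reason is that a confounder can make the effect oscillate across strata, with period about $2r_\Gamma$, while respecting all the stratum bounds. The weights $q_\delta$ are analytic, so they average this oscillation almost to zero. The theorem shows that no confounder does better on the exponential scale.

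Since $V$ is nonincreasing, inverting Theorem 3 gives the cost of a tolerance.

**Corollary 1.** *Under $\mathcal A3$, let $\Gamma(\eta)=\inf\{\Gamma:V(\Gamma)\le\eta\}$. As $\eta\downarrow0$,*
$$
\Gamma^*-\Gamma(\eta)\sim\frac{C_{\mathcal D}^2}{\log^2(1/\eta)}.
$$

The statement "every $\Gamma$-compatible curve varies by more than $\eta$" is true for $\Gamma<\Gamma(\eta)$ and false for $\Gamma>\Gamma(\eta)$. The corollary therefore limits every method that makes such a statement. A tolerance $\eta=n^{-1/2}$, the usual scale of sampling error, leaves a gap asymptotic to $4C^2_{\mathcal D}/\log^2n$.

### 4.2 Finitely many increments

The threshold $\Gamma_G$ uses the full joint identified set of $\{\psi(\delta):\delta\in G\}$. No analysis that excludes flatness by comparing these values can go beyond it.

**Theorem 4.** *Under $\mathcal A3$, as $k\to\infty$, uniformly over sets $G\subset(0,\infty)$ with $k$ elements,*
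$$
\Gamma^*-\Gamma_G=\{1+o(1)\}\,\frac{\pi^2\kappa}{\beta}\,(s_0-s_l)(s_u-s_0)
\left\{\sum_{\delta\in G}\frac{\sqrt{(1+\delta s_l)(1+\delta s_u)}}{1+\delta s_0}\right\}^{-2}.
$$

Each summand lies between two positive constants, so the gap has order $k^{-2}$ for every placement of the points. Enlarging $G$ cannot decrease $\Gamma_G$. It follows that, under $\mathcal A3$, no finite grid attains $\Gamma^*$.

**Remark 1.** Each direction of Theorems 3 and 4 uses only one of the two inequalities in (3). Suppose the upper and lower inequalities hold with different positive constants $(\beta,\kappa)$. Then the proofs still give $\log\{1/V(\Gamma)\}\asymp(\Gamma^*-\Gamma)^{-1/2}$ and $\Gamma^*-\Gamma_G\asymp k^{-2}$.

## 5 Example

In this section we evaluate the constants in a model with uniform noise, one of the two noise families simulated by Shen, Bacak and Kennedy. Let $X\sim\mathrm{Unif}(1/4,4)$ and $p(X)=X/(1+X)$, so that $S=X$. Let
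$$
Y=A\Delta(X)+e,\qquad \Delta(s)=\Delta_0\exp\{-b(s-1)^2\},
$$
where $e\sim\mathrm{Unif}(-1,1)$ is independent of $(X,A)$, $0<\Delta_0<1$ and $b>0$. Take $\mathcal D=(0,\infty)$.

Direct integration gives $\mu_1-\theta_1(t)=\theta_0(t)-\mu_0=t'-t$. The maximum of $t'-t$ is $\rho(\Gamma)=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Hence
$$
m^\pm_\Gamma(s)=\Delta(s)\pm\rho(\Gamma),\qquad \Gamma^*=\Big(\frac{1+\Delta_0}{1-\Delta_0}\Big)^2.
$$
Assumption $\mathcal A3$ holds with $s_0=1$, $\kappa=b\Delta_0$ and $\beta=\rho'(\Gamma^*)$.

As $b\to\infty$ we have $\mathbb E\Delta(S)\to0$. For any fixed $\Gamma>1$ and large $b$, inequality (5) in the Appendix then gives both an increasing and a decreasing compatible curve. Thus $\Gamma_{\rm line}\to1$ while $\Gamma^*$ stays fixed. Choosing $\Delta_0$ near one makes $\Gamma^*$ arbitrarily large. So widening the window does not repair the line criterion.

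For $\Delta_0=1/2$ and $b=1$, we have $\Gamma^*=9$, $\kappa/\beta=24$, $H(1)=2/3$ and $K\approx1.596$. Theorem 3 holds with $C_{\mathcal D}\approx36.9$. The summands in Theorem 4 lie in $(1,5/4]$, so the leading term of $9-\Gamma_G$ lies between about $341/k^2$ and $533/k^2$.

## 6 Discussion

The robustness threshold of Shen, Bacak and Kennedy can be raised to $\operatorname{ess\,sup}\gamma(S)$ and no further. The possible gain is unbounded, and sharper pointwise bounds do not deliver it. At a nondegenerate peak, however, the last part of the gain certifies only an exponentially small departure from flatness. This suggests reporting the function $V(\Gamma)$, or the stratum bounds themselves, along with any single threshold.

Our results concern identification at one time point, and we have not reanalyzed the Add Health data. Inference for $V$ and $\Gamma^*$ is not addressed here. Neither are peaks that are degenerate or lie at the boundary of the propensity score range.

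## A Appendix

### A.1 Proof of Lemma 1

Condition on $X=x$. By consistency,
$$
\tau=p\{\mu_1-\mathbb E(Y^0\mid A=1)\}+(1-p)\{\mathbb E(Y^1\mid A=0)-\mu_0\}.\tag{4}
$$

*Necessity.* Consider the density of the law of $U$ given $A=0$ with respect to its law given $A=1$. It has mean one. By Bayes' rule it takes values in $[\ell,\Gamma\ell]$, where $\ell\in[1/\Gamma,1]$ is its essential infimum. Choose $t$ with $\ell=1/(1-t+\Gamma t)$.

By conditional independence, the law of $Y^1$ given $A=0$ has a density in $[\ell,\Gamma\ell]$ with respect to $F_1$. Its mean is smallest when the larger value is placed on the lowest quantiles, and normalization makes these the lowest fraction $t$. Hence $\mathbb E(Y^1\mid A=0)\ge\theta_1(t)$.

Likewise, the law of $Y^0$ given $A=1$ has a density in $[1/(\Gamma\ell),1/\ell]$ with respect to $F_0$. Since $t'/(\Gamma\ell)=t$ and $(1-t')/\ell=1-t$, its mean is at most $\theta_0(t)$. Thus $\tau\ge\tau_\Gamma^-$. Applying this to $-Y$ gives $\tau\le\tau^+_\Gamma$.

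*Sufficiency.* Given $t$, take $U$ binary with $P(U=1\mid A=1)=t$ and $P(U=1\mid A=0)=t'$. For $0<t<1$ the odds ratio between $A$ and $U$ is $1/\Gamma$, and otherwise $U$ is constant. Given $U$, draw the potential outcomes independently of $A$ as follows.

- $Y^1$ is $F_1^{-1}$ of a uniform variable on $(0,t)$ if $U=1$, and on $(t,1)$ if $U=0$.
- $Y^0$ is $F_0^{-1}$ of a uniform variable on $(0,t')$ if $U=1$, and on $(t',1)$ if $U=0$.

This law reproduces the observed one, and its conditional effect is the bracket in (2). The bracket is continuous in $t$ and equals $\mu_1-\mu_0$ at $t=0$. It therefore takes every value in $[\tau^-_\Gamma,\mu_1-\mu_0]$. The construction for $-Y$ covers $[\mu_1-\mu_0,\tau^+_\Gamma]$.

Finally, choose at each $x$ the smallest $t$ that gives the desired value. This choice is measurable because the bracket is measurable in $x$ and continuous in $t$. ∎

### A.2 Proof of Theorem 1

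Write $g(S)=\mathbb E\{\tau(X)\mid S\}$. By (1), $g$ determines $\psi$ up to an additive constant. The attainable functions $g$ are exactly
$$
\mathcal G_\Gamma=\{g:\ m^-_\Gamma(S)\le g(S)\le m_\Gamma^+(S)\text{ almost surely}\}.
$$
Indeed, given such a $g$, apply Lemma 1 to
$$
\tau=\tau^-_\Gamma+\frac{g-m_\Gamma^-}{m^+_\Gamma-m^-_\Gamma}(S)\,(\tau_\Gamma^+-\tau_\Gamma^-),\qquad 0/0=0.
$$
The functions in $\mathcal G_\Gamma$ are uniformly bounded by $\mathcal A2$.

Suppose $\psi$ is constant on $\mathcal D$. The function $\delta\mapsto\mathbb E\{q_\delta(S)g(S)\}$ is analytic on $\operatorname{Re}\delta>0$, where $|q_\delta|\le1$. So it is constant on $(0,\infty)$. Differentiating in $y=\log\delta$ gives
$$
\mathbb E\left\{\frac{e^{y+\log S}}{(1+e^{y+\log S})^2}\,g(S)\right\}=0\qquad\text{for all }y\in\mathbb R.
$$
The left side is the convolution of the logistic density with the finite signed measure $B\mapsto\mathbb E\{g(S)\mathbf 1(-\log S\in B)\}$. The Fourier transform of the logistic density is $\pi\omega/\sinh(\pi\omega)$, which never vanishes. Hence the measure is zero, and $g(S)=0$ almost surely. Conversely, $g=0$ gives a constant curve. This proves that statements 1 and 3 are equivalent.

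Statement 1 clearly implies statement 2. For the converse, $\mathcal G_\Gamma$ is weakly compact in $L^2$ of the law of $S$. Constancy on a finite set is a weakly closed condition on $g$. The finite intersection property therefore gives statement 1.

Finally, the intervals $[m^-_\Gamma(s),m^+_\Gamma(s)]$ increase with $\Gamma$. Their endpoints are continuous in $\Gamma$, by (2) and dominated convergence. So statement 3 says that $\gamma(S)\le\Gamma$ almost surely. ∎

### A.3 Proof of Theorem 2

Fix $\delta\in[1/d,d]$. Choose $u_0,u_1$ with $u_1/u_0=\delta$ and $\min(u_0,u_1)=\bar\mu$. Both are at most $d\bar\mu<1$. Let $U$ be binary with $P(U=1\mid A=a,X)=u_a$. Given $(X,U)$, draw $Y^a\sim\mathrm{Bernoulli}\{U\mu_a(X)/u_a\}$ independently of $A$.

This law reproduces the observed one. With $\tilde\delta=\max(\delta,1/\delta)$, it is compatible at
$$
\Gamma=\frac{\tilde\delta(1-\bar\mu)}{1-\tilde\delta\bar\mu}\le\frac{d(1-\bar\mu)}{1-d\bar\mu}.
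$$
Since $P(U=1\mid X)=u_0(\delta p+1-p)$, we have
$$
\mathbb E(Y^1\mid X)=\frac{\mu_1(\delta p+1-p)}{\delta},\qquad \mathbb E(Y^0\mid X)=\mu_0(\delta p+1-p).
$$
Therefore $\psi(\delta)=\mathbb E\{p\mu_1+(1-p)\mu_0\}=\mathbb E(Y)$. The line at height $\mathbb E(Y)$ thus lies in the sharp band, which proves the upper bound.

For the lower bound, take $\mu_0=0$ and $\mu_1=\bar\mu$. Every $\Gamma$-compatible law has $Y^0=0$ and $\bar\mu/\Gamma\le\mathbb E(Y^1\mid A=0,X)\le\Gamma\bar\mu$. Note that $q_\delta\{p+(1-p)/\delta\}=p$. For $\Gamma<d$ it follows that
$$
\sup_{\psi\in\Psi_\Gamma}\psi(1/d)<\mathbb E(Y)<\inf_{\psi\in\Psi_\Gamma}\psi(d).
$$
Hence $\Gamma_{\rm line}\ge d$.

Now let the conditional odds ratio be $R$. Taking $U=Y^0=Y^1=Y$ gives an $R$-compatible law with a flat curve. If $\Gamma<R$, the density bounds in A.1 give
$$
\begin{aligned}
\operatorname{odds}\{\mathbb E(Y^1\mid A=0,X)\}&\ge\operatorname{odds}(\mu_1)/\Gamma>\operatorname{odds}(\mu_0),\\
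\operatorname{odds}\{\mathbb E(Y^0\mid A=1,X)\}&\le\Gamma\operatorname{odds}(\mu_0)<\operatorname{odds}(\mu_1).
\end{aligned}
$$
By (4), $\tau(X)>0$ almost surely. By (1), the curve is strictly increasing. ∎

### A.4 Proof of Proposition 1

We have $\psi'(\delta)=\mathbb E\{g(S)S/(1+\delta S)^2\}$. There are constants $c_1,c_2>0$ such that $c_1\le s(1+\delta)^2/(1+\delta s)^2\le c_2$ for all $\delta>0$ and $s\in[s_l,s_u]$. Writing $g_+$ and $g_-$ for the positive and negative parts of $g$,
$$
c_1\mathbb Eg_+(S)-c_2\mathbb Eg_-(S)\le(1+\delta)^2\psi'(\delta)\le c_2\mathbb Eg_+(S)-c_1\mathbb Eg_-(S).\tag{5}
$$

For $\Gamma$ near $\Gamma^*$, the choice $g=m^+_\Gamma>0$ gives a strictly increasing curve. For $g=m_\Gamma^-$, we have $\mathbb Eg_+(S)\to0$ while $\mathbb Eg_-(S)$ has a positive limit. This choice gives a strictly decreasing curve. No flat curve is compatible, by the definition of $\Gamma^*$.

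For any $\delta,\delta'$, one of the two curves satisfies $\psi(\delta)\le\psi(\delta')$. So the sharp lower bound at $\delta$ is at most the sharp upper bound at $\delta'$. Hence $\Gamma_{\rm line}\le\Gamma$. ∎

### A.5 A threshold lemma

Theorems 3 and 4 both follow from one lemma. It says that the critical frequency of oscillation in $s$ is $\pi/r_\Gamma$. We assume $\mathcal A3$ from now on.

Call $\sigma:[0,\pi]\to[s_l,s_u]$ a *chart* if it is an increasing $C^1$ bijection and $\sigma'(\phi)/\sin\phi$ is bounded above and away from zero on $(0,\pi)$. Let $\sigma^{-1}$ be its inverse and put $\phi_0=\sigma^{-1}(s_0)$. The density of $\sigma^{-1}(S)$ is $\tilde f=(f\circ\sigma)\sigma'$. Extend $\sigma$ and $\tilde f$ to even, $2\pi$-periodic functions. Write
$$
x=\phi-\phi_0,\qquad v(x)=2-2\cos x,\qquad M^\pm=m^\pm_\Gamma\circ\sigma,\qquad\tilde\kappa=\kappa\,\sigma'(\phi_0)^2.
$$
Then (3) becomes
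$$
M^-(\phi)=\beta\varepsilon-\tilde\kappa x^2+o(\varepsilon+x^2).\tag{6}
$$

Consider a sequence of values $\Gamma<\Gamma^*$ tending to $\Gamma^*$. With each value associate a *phase*: a $C^2$ function $\Phi:\mathbb R\to\mathbb R$ with $\Phi'>0$ and $\Phi(\phi+2\pi)-\Phi(\phi)\in2\pi\mathbb Z$. Put $\omega=\Phi'(\phi_0)$, and suppose that along the sequence
$$
\sup|\Phi''|=O(\omega),\qquad \frac{\omega r_\Gamma}{\sigma'(\phi_0)}=\omega\sqrt{\beta\varepsilon/\tilde\kappa}\longrightarrow L\in(0,\infty).\tag{7}
$$
In particular $\omega\to\infty$. Define $\phi_\pm$ by $\Phi(\phi_\pm)=\Phi(\phi_0)\pm\pi$, and set
$$
h(\phi)=\frac{1+\cos\{\Phi(\phi)-\Phi(\phi_0)\}}{v(\phi-\phi_-)\,v(\phi-\phi_+)},\qquad T(\phi)=h(\phi)+h(-\phi).
$$
For large $\omega$ the singularities are removable, and $T\ge0$.

**Lemma 2.** *Fix a chart and suppose (7) holds.*

*(a) We have $\sup T=O(\omega^4)$. Suppose $L>\pi$, and let $w$ be positive and continuous on $[s_l,s_u]$. Then there is $c>0$ such that, eventually, every $\Gamma$-compatible law satisfies*
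$$
\mathbb E\big[\tau(X)\,w(S)\,T\{\sigma^{-1}(S)\}\big]\ge c\,\omega.
$$

*(b) Suppose $L<\pi$. There are an integer $N_0$ and a bounded, $2\pi$-periodic function $\Pi$ with mean zero, depending only on $L$, $\sigma$ and the observed law, with the following property. Eventually, some $\psi\in\Psi_\Gamma$ has the form*
$$
\psi(\delta)=\mathrm{const}+\int_{-\pi}^{\pi}q_\delta\{\sigma(\phi)\}\,Q(\phi)\,\Pi\{\Phi(\phi)-\Phi(\phi_0)\}\,d\phi.\tag{8}
$$
*Here $Q$ is a real trigonometric polynomial of degree at most $N_0$, bounded uniformly along the sequence.*

**Proof.** By (7) and the periodicity of $\Phi'$, we have $\sup\Phi'=O(\omega)$ and
$$
\Phi(\phi_0+y/\omega)-\Phi(\phi_0)=y+O(y^2/\omega).\tag{9}
$$
Hence $\omega(\phi_\pm-\phi_0)\to\pm\pi$.

*Part (a).* Put $y=\omega x$, with $|x|\le\pi$. For fixed $y\ne\pm\pi$,
$$
\omega^{-4}h(\phi_0+y/\omega)\longrightarrow h_\infty(y)=\frac{1+\cos y}{(y^2-\pi^2)^2}.
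$$
We claim that eventually
$$
\omega^{-4}h(\phi_0+y/\omega)\le\frac{C}{1+y^4}\qquad\text{for }|y|\le\pi\omega.\tag{10}
$$
If $|y|\ge2\pi$, then $|x|/3\le|\phi-\phi_\pm|\le3\pi/2$. The denominator of $h$ is then at least a constant times $x^4$.

If $|y|\le2\pi$, the numerator is at most $C\omega^2\min_\pm(\phi-\phi_\pm)^2$, because $\sup\Phi'=O(\omega)$. Also $\max_\pm|\phi-\phi_\pm|\ge1/\omega$. So $h\le C\omega^4$ in this range. This proves (10) and the bound on $T$.

Since $wT\ge0$, Lemma 1 shows that the expectation in (a) is at least
$$
\int_{\phi_0-\pi}^{\phi_0+\pi}M^-\,(w\circ\sigma)\,\tilde f\,h\,d\phi.
$$
By (6) and boundedness, $\omega^2M^-\ge-C(1+y^2)$ on this range. Substitute $\phi=\phi_0+y/\omega$ and divide by $\omega$. Inequality (10) allows us to apply Fatou's lemma, so the lower limit is at least
$$
w(s_0)\tilde f(\phi_0)\,\tilde\kappa\int_{\mathbb R}(L^2-y^2)\,h_\infty(y)\,dy.\tag{11}
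$$
Now
$$
(y^2-\pi^2)h_\infty(y)=\frac1{2\pi}\left\{\frac{1+\cos y}{y-\pi}-\frac{1+\cos y}{y+\pi}\right\}.
$$
The two terms are translates of one continuous function that vanishes at infinity. Their difference therefore integrates to zero. So the integral in (11) equals $(L^2-\pi^2)\int h_\infty$, which is positive.

*Part (b).* Choose $\xi\in(0,1/4)$ so small that
$$
L\sqrt{(1+3\xi)/(1-3\xi)}<(1-\xi)\pi.
$$
On $[-\pi,\pi]$, let $\Pi(y)=1$ for $|y|\le(1-\xi)\pi$ and $\Pi(y)=1-1/\xi$ otherwise. Extend $\Pi$ periodically. It has mean zero and satisfies $\Pi\le1$. Put
$$
\lambda(\phi)=(1+3\xi)\beta\varepsilon-(1-3\xi)\tilde\kappa\,v(x).
$$
By (7), (9) and the choice of $\xi$, eventually $\Pi\{\Phi-\Phi(\phi_0)\}=1$ wherever $\lambda>0$. Consequently
$$
\lambda\,\Pi\{\Phi-\Phi(\phi_0)\}\ge\lambda\quad\text{everywhere}.\tag{12}
$$

Let $R(\phi)=R_0\sin^2(\phi)\,v(\phi+\phi_0)^2$, with $R_0>0$ chosen so that $R(\phi_0)=\tilde f(\phi_0)$. For an integer $N$ to be fixed below, define
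$$
Q=R\,\cos^{2N}(x/2)\,\lambda,\qquad B=Q\,\Pi\{\Phi-\Phi(\phi_0)\},\qquad
\tilde g(\phi)=\frac{B(\phi)+B(-\phi)}{\tilde f(\phi)}\quad(0<\phi<\pi).
$$
The polynomial $Q$ has degree at most $N_0=N+5$. We have $v(x)\cos^{2N}(x/2)\le4/N$ and $\tilde f\ge c\sin\phi$. Also, $R(-\phi)$ contains the factor $v(x)^2$. Therefore
$$
|\tilde g|\le C(\varepsilon+1/N),\qquad |B(-\phi)|\le Cv(x)^2,\tag{13}
$$
where $C$ does not depend on $N$ or on the phase.

We now show that $M^-\le\tilde g\le M^+$. By (6), (13) and continuity, there is a neighborhood $\mathcal N$ of $\phi_0$, independent of $N$ and of the phase, on which for small $\varepsilon$
$$
M^-\le(1+\xi)\beta\varepsilon-(1-\xi)\tilde\kappa v(x),\qquad
\frac R{\tilde f}\le1+\xi,\qquad
\frac{|B(-\phi)|}{\tilde f(\phi)}\le\xi\tilde\kappa v(x).\tag{14}
$$
By $\mathcal A3$ and compactness, there is $c_0>0$ such that, for small $\varepsilon$, we have $M^+\ge c_0$ on $[0,\pi]$ and $M^-\le-c_0$ on $[0,\pi]\setminus\mathcal N$. Fix $N$ with $C/N\le c_0/2$. Then eventually $|\tilde g|\le c_0$, and it remains only to prove $\tilde g\ge M^-$ on $\mathcal N$.

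On $\mathcal N$, the factor $\chi=R\cos^{2N}(x/2)/\tilde f$ lies in $[0,1+\xi]$. It is eventually at least $1-\xi$ where $\lambda>0$, because that set shrinks to $\phi_0$. By (12),
$$
\frac{B(\phi)}{\tilde f(\phi)}\ge\chi\lambda\ge\min\{(1-\xi)\lambda,(1+\xi)\lambda\}\ge(1+\xi)\beta\varepsilon-(1-2\xi)\tilde\kappa v(x).
$$
The first and third inequalities in (14) now give $\tilde g\ge M^-$ on $\mathcal N$.

Thus $\tilde g\circ\sigma^{-1}\in\mathcal G_\Gamma$, so by A.2 it is attained by a compatible law. Substituting it in (1) gives (8). ∎

### A.6 Proof of Theorem 3

*The chart.* Let $I=\int_{s_l}^{s_u}H$ and $\Lambda=\pi K/I$. Let $E=[-1/\delta_l,-1/\delta_u]$, a closed arc in the Riemann sphere. It contains the pole of $q_\delta$ for every $\delta\in\mathcal D$. Continue $H$ analytically from $(s_l,s_u)$ to the upper half-plane, and put
$$
\phi(z)=\frac\pi I\int_{s_l}^zH.
$$
By the Schwarz–Christoffel theorem, this function maps the upper half-plane conformally onto the rectangle
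$$
0<\operatorname{Re}\phi<\pi,\qquad 0<\operatorname{Im}\phi<\Lambda,
$$
and extends to a homeomorphism of the closures. It sends $[s_l,s_u]$ to the bottom side, $E$ to the top side, and the rest of the extended real line to the vertical sides.

Let $\sigma$ be its inverse. On $[0,\pi]$,
$$
\sigma'=\frac{I}{\pi H(\sigma)}\asymp\sqrt{(\sigma-s_l)(s_u-\sigma)}\asymp\sin\phi,
$$
so $\sigma$ is a chart.

Given $L>0$, take $\Phi(\phi)=n\phi$ with $n=\lceil L\sigma'(\phi_0)/r_\Gamma\rceil$. Then (7) holds along any sequence $\Gamma\uparrow\Gamma^*$, and
$$
n\Lambda\sim\frac{LK}{H(s_0)\,r_\Gamma}.\tag{15}
$$

*Upper bound on $V$.* Take $L<\pi$ and $0<\Lambda'<\Lambda$. For $\delta\in\mathcal D$, the function $q_\delta\circ\sigma$ is analytic in the rectangle. Below the top side, it is continuous up to the boundary and real on the boundary. By Schwarz reflection it extends to an even, $2\pi$-periodic analytic function on $|\operatorname{Im}\phi|<\Lambda$.

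The map $\sigma$ sends the closed rectangle of height $\Lambda'$ to a compact subset of the sphere disjoint from $E$. On that set, $q_\delta(z)=z/(z+1/\delta)$ is bounded uniformly in $\delta\in\mathcal D$. Shifting the contour shows that the $j$th Fourier coefficient of $q_\delta\circ\sigma$ is $O(e^{-\Lambda'|j|})$, uniformly in $\delta$.

The function $\Pi\{n(\phi-\phi_0)\}$ has frequencies only in $n\mathbb Z\setminus\{0\}$. Its product with $Q$ is uniformly bounded and has no frequency $j$ with $|j|<n-N_0$. By Parseval's identity, the integral in (8) is $O(e^{-\Lambda'n})$ uniformly on $\mathcal D$. Hence $V(\Gamma)=O(e^{-\Lambda'n})$. Using (15), and letting $\Lambda'\uparrow\Lambda$ and $L\uparrow\pi$, we obtain
$$
\liminf_{\Gamma\uparrow\Gamma^*}r_\Gamma\log\frac1{V(\Gamma)}\ge\frac{\pi K}{H(s_0)}.\tag{16}
$$

*Lower bound on $V$.* Take $L>\pi$, and first suppose $0<\delta_l<\delta_u<\infty$. The numerator of $h$ is a trigonometric polynomial of degree $n$ with double zeros at $\phi_\pm$. So $T$ is a real cosine polynomial of degree at most $n-2$. By Lemma 2(a) its coefficients are $O(n^4)$. Therefore $|T|=O(n^5e^{n\Lambda})$ on the closed rectangle. Moreover, $T$ is real on the bottom and vertical sides.

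On the closed upper half-plane define, with principal square roots,
$$
J(z)=\big(\sqrt{z+1/\delta_l}-\sqrt{z+1/\delta_u}\big)^2,\qquad W(z)=J(z)^2\,T\{\phi(z)\}.
$$
The function $J$ is bounded, real on $\mathbb R\setminus E$, positive on $[s_l,s_u]$, and $O(1/|z|)$ at infinity. By reflection, $W$ extends to a bounded analytic function on $\mathbb C\setminus E$. It has continuous, conjugate boundary values on the two sides of $E$, and $W(z)=O(|z|^{-2})$. Cauchy's formula gives
$$
W(z)=\int_E\frac{\nu(t)}{z-t}\,dt,\qquad \nu(t)=-\frac1\pi\operatorname{Im}W(t+i0).
$$
The decay of $W$ implies $\int_E\nu=0$. Also $\int_E|\nu|=O(n^5e^{n\Lambda})$.

Since $s/(s-t)=q_{-1/t}(s)$, equation (1) shows that every compatible law satisfies
$$
\int_E\nu(t)\,\psi(-1/t)\,dt=\mathbb E\big[\tau(X)\,SJ(S)^2\,T\{\phi(S)\}\big].
$$
The right side is at least $cn$, by Lemma 2(a) with $w(s)=sJ(s)^2$. The left side is at most $(\sup_{\mathcal D}\psi-\inf_{\mathcal D}\psi)\int_E|\nu|$. Hence $V(\Gamma)\ge c'n^{-4}e^{-n\Lambda}$. Using (15) and letting $L\downarrow\pi$,
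$$
\limsup_{\Gamma\uparrow\Gamma^*}r_\Gamma\log\frac1{V(\Gamma)}\le\frac{\pi K}{H(s_0)}.\tag{17}
$$

If $\delta_l=0$ or $\delta_u=\infty$, apply (17) to compact windows increasing to $\mathcal D$. Shrinking the window cannot increase $V$. The constants $K/H(s_0)$ converge, because the substitution $s=-1/\delta_u+(s_l+1/\delta_u)y$ gives
$$
K=\int_0^1\{y(1-y)(s_u-s)(1+\delta_ls)\}^{-1/2}\,dy,
$$
which is continuous in $(\delta_l,1/\delta_u)$. So (17) holds for every window.

Together with the definition of $r_\Gamma$, inequalities (16) and (17) prove the theorem. ∎

### A.7 Proof of Theorem 4

It suffices to prove the formula along an arbitrary sequence of grids with $k\to\infty$.

*The chart and the phase.* Take
$$
\sigma(\phi)=\frac{s_l+s_u}2-\frac{s_u-s_l}2\cos\phi,
$$
so that $\sigma'(\phi_0)^2=(s_0-s_l)(s_u-s_0)$. Write $\zeta=e^{i\phi}$. For each $\delta>0$ we have
$$
1+\delta\sigma(\phi)=c_\delta\,|1-\alpha_\delta\zeta|^2,
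$$
where $c_\delta>0$ and $\alpha_\delta\in(0,1)$ are determined by
$$
c_\delta(1-\alpha_\delta)^2=1+\delta s_l,\qquad c_\delta(1+\alpha_\delta)^2=1+\delta s_u.
$$
Since $(1+\delta s_u)/(1+\delta s_l)\le s_u/s_l$, the numbers $\alpha_\delta$ are bounded away from one.

Define a continuous phase, with $\Phi(0)=0$, through the finite Blaschke product
$$
e^{i\Phi(\phi)}=\prod_{\delta\in G}\frac{\zeta-\alpha_\delta}{1-\alpha_\delta\zeta}.
$$
Then
$$
\Phi'(\phi)=\sum_{\delta\in G}\frac{1-\alpha_\delta^2}{|1-\alpha_\delta\zeta|^2}
=\sum_{\delta\in G}\frac{\sqrt{(1+\delta s_l)(1+\delta s_u)}}{1+\delta\sigma(\phi)}.
$$
So $\Phi'\asymp k$ and $\sup|\Phi''|=O(k)$. The value $\omega=\Phi'(\phi_0)$ is the sum in the theorem. Given $L>0$, choose $\Gamma$ by
$$
\Gamma^*-\Gamma=\frac{L^2\kappa\,\sigma'(\phi_0)^2}{\beta\,\omega^2}.\tag{18}
$$
Then (7) holds. We show that eventually $\Gamma_G\ge\Gamma$ if $L>\pi$, and $\Gamma_G\le\Gamma$ if $L<\pi$.

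*The case $L>\pi$.* We have
$$
e^{i\Phi}\prod_{\delta\in G}|1-\alpha_\delta\zeta|^2=\prod_{\delta\in G}(\zeta-2\alpha_\delta+\alpha_\delta^2\zeta^{-1}).
$$
So the numerator of $h$, multiplied by $\prod_{\delta\in G}(1+\delta\sigma)$, is a trigonometric polynomial of degree at most $k$. It has double zeros at $\phi_\pm$. Dividing by the denominator of $h$ lowers the degree by two, and symmetrizing gives a polynomial in $\cos\phi$.

Hence $T\{\sigma^{-1}(s)\}$ is a polynomial in $s$ of degree at most $k-2$, divided by $\prod_{\delta\in G}(1+\delta s)$. Partial fractions give real coefficients $\nu_\delta$ such that
$$
s\,T\{\sigma^{-1}(s)\}=\sum_{\delta\in G}\nu_\delta\,q_\delta(s).
$$
Letting $s\to\infty$ in this identity of rational functions shows that $\sum_{\delta}\nu_\delta=0$.

By (1) and Lemma 2(a) with $w(s)=s$, eventually $\sum_\delta\nu_\delta\psi(\delta)>0$ for every $\psi\in\Psi_\Gamma$. No such curve is constant on $G$, so $\Gamma_G\ge\Gamma$.

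*The case $L<\pi$.* Let $N_0$ be the integer in Lemma 2(b), which does not depend on the phase. Apply the lemma to $\tilde\Phi(\phi)=\Phi(\phi)+(N_0+1)\phi$. This phase satisfies (7) with the same $L$. For $\delta\in G$,
$$
q_\delta\{\sigma(\phi)\}=1-\frac{\zeta}{c_\delta(1-\alpha_\delta\zeta)(\zeta-\alpha_\delta)}.
$$

For an integer $j\ge1$, view $q_\delta(\sigma)\,Q\,e^{ij\tilde\Phi}$ as a rational function of $\zeta$. The Blaschke product cancels the pole at $\alpha_\delta$. The factor $\zeta^{j(N_0+1)}$ cancels any pole of $Q$ at the origin and leaves a zero there. The function is therefore analytic on the closed unit disk and vanishes at the origin. Hence
$$
\int_{-\pi}^{\pi}q_\delta\{\sigma(\phi)\}\,Q(\phi)\,e^{ij\tilde\Phi(\phi)}\,d\phi=0.
$$
Complex conjugation gives the same identity for $j\le-1$.

The Fourier series of $\Pi$ has no constant term. After composition with $\tilde\Phi-\tilde\Phi(\phi_0)$ it converges in $L^2(-\pi,\pi)$, because $\tilde\Phi'$ is bounded away from zero. So the integral in (8) vanishes for every $\delta\in G$. This compatible curve is constant on $G$, and thus $\Gamma_G\le\Gamma$.

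Letting $L\to\pi$ from both sides in (18) completes the proof. ∎
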